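# Optimal Sample Complexity in Linear MDPs with Trajectory-Level Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in linear Markov decision processes when the objective is an arbitrary $[0,1]$-valued function of the whole trajectory and the learner competes with all history-dependent policies. Earlier guarantees for such objectives depend on the number of states or on the complexity of a class of transition models. Both can be arbitrarily large in a linear MDP. We give two algorithms that depend on neither. With dimension $d$, horizon $H$ and $A$ actions, the first has regret $\widetilde O(dH^2\sqrt{K\log A}+d^3H^3)$ over $K$ episodes for a known objective. It keeps a $\sqrt K$ rate when the objective is learned from one noisy score per episode. The second explores without rewards and then finds an $\varepsilon$-optimal policy for every objective in a finite class $\mathcal F$. It uses $\widetilde O(dH(H\log A+\log|\mathcal F|)/\varepsilon^2)$ episodes, plus a term of order $1/\varepsilon$. We prove a matching lower bound. Both algorithms are computationally inefficient.

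## 1 Introduction

We study episodic reinforcement learning with many states and an objective that need not be a sum of per-step rewards. A human rating of a dialogue is such an objective. So are the indicator that a temporal specification is met and the number of distinct places visited. We assume that the transitions form a linear Markov decision process (MDP), and we assume only boundedness of the objective.

Each half of this problem is understood on its own. Linear MDPs with additive linear rewards can be learned at a rate free of the number of states (Jin et al., 2020). Trajectory-level objectives can be learned in tabular MDPs (Chatterji et al., 2021), or given a small class of transition models (Chen et al., 2022; Wang et al., 2023). The latter methods estimate the transition kernel. In a linear MDP that kernel is an arbitrary distribution over states even when $d=1$, so estimating it costs a number of samples that grows with the state space. To our knowledge, no state-free polynomial bound was known for the combined problem, even for one known objective.

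We give 1) an algorithm with $\sqrt K$ regret (Section 3), and 2) the minimax sample complexity, up to logarithmic factors, for small $\varepsilon$ and $H\gtrsim\log_A d$ (Section 4). The main ingredients are as follows.

**A $\sqrt K$ regret algorithm.** We run a separate regression for each history, attaching to it next states that were observed in other episodes. We cannot control all these regressions at once. Instead, we propagate an exponential moment of the error through the layers (Section 3.2). Maximizing over actions multiplies this moment by $A$ per layer, so the total price is $H\log A$. The argument needs independent data, which we obtain by occasionally replaying past policies (Section 3.3).

**A minimax-optimal reward-free algorithm.** Giving each layer its own episodes wastes a factor $H$. We recover it by first computing a rough value function and regressing it on episodes shared by all layers. Along any fixed trajectory, the noise of these regressions forms one martingale, so the layers add in variance (Section 4.1).

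### 1.1 Related Work

**Trajectory-level feedback.** Chatterji et al. (2021) and Saha et al. (2023) treat scores and preferences that depend on whole trajectories in tabular MDPs. Chen et al. (2022) allow large state spaces and pay for the complexity of a transition class. The results of Wang et al. (2023) for general trajectory rewards also rely on tabular or model-based learners. Closest to our setting, Zhan et al. (2024) obtain a state-free bound for preference learning in linear MDPs, and point out that model-based methods do not. Their rewards are linear and additive, and their bound involves the covering number of a policy class. Work on aggregate feedback in linear MDPs also assumes additive linear rewards (Cassel et al., 2024; Liu et al., 2026). Reweighting random trajectories handles general objectives for a given policy class, at a cost exponential in $H$ (Kearns et al., 1999).

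**Exploration in linear MDPs.** For additive linear rewards, the minimax regret is known and does not depend on $A$ (Agarwal et al., 2023; He et al., 2023). Our lower bound shows that $\log A$ is unavoidable for trajectory-level objectives, even in constant dimension. We use several established tools:

- determinant doubling (Abbasi-Yadkori et al., 2011) and sampling from past policies (Agarwal et al., 2020);
- down-weighting of uncertain samples (He et al., 2022);
- bonuses quadratic in the confidence width (Liu et al., 2024; Lee and Oh, 2025);
- reference value functions (Sidford et al., 2018; Zhang et al., 2020);
- truncation to a well-explored set after an initial phase (Wagenmaker et al., 2022; Sherman et al., 2024; Liu et al., 2024).

## 2 Preliminaries

**Trajectory-level objectives.** The state space is a disjoint union of countable layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. There are $A\ge2$ actions, and an unknown kernel $P$ moves from each layer to the next. A *history* of layer $h$ is any sequence $x=(s_1,a_1,\dots,s_h)$ with $s_t\in\mathcal S_t$, whether or not it has positive probability. A *trajectory* $\tau$ is a history of layer $H+1$, and $x_h$ denotes its prefix of layer $h$.

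A policy maps histories to distributions over actions. An *objective* $f$ maps trajectories to $[0,1]$. We write $V^\pi(f)=\mathbb E_\pi f(\tau)$ and $V^\star(f)=\max_\pi V^\pi(f)$. For a function $g$ of histories, let
$$Pg(x,a)=\sum_{s'}P(s'\mid s_h,a)\,g(x,a,s').$$
The optimal value function satisfies $V^\star(\tau)=f(\tau)$ and $V^\star(x)=\max_aPV^\star(x,a)$.

The learner is given a finite class $\mathcal F$ of objectives. It interacts through complete episodes started at $s_1$ and has no simulator.

**Definition 1 (Regret).** An unknown $f^\star\in\mathcal F$ is fixed. In episode $i$ the learner executes a policy $\pi^{(i)}$. It observes the trajectory $\tau$ and a score in $[0,1]$ with conditional mean $f^\star(\tau)$. The regret is $\mathcal R_k=\sum_{i\le k}\big(V^\star(f^\star)-V^{\pi^{(i)}}(f^\star)\big)$. A known objective is the case $|\mathcal F|=1$.

**Definition 2 (Reward-free learning).** The learner explores without scores and outputs policies $(\hat\pi_f)_{f\in\mathcal F}$. It is $(\varepsilon,\delta)$-correct if, with probability at least $1-\delta$, $V^{\hat\pi_f}(f)\ge V^\star(f)-\varepsilon$ for all $f\in\mathcal F$.

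### 2.1 Linear MDP

**Definition 3 (Linear MDP).** There are known features $\phi(s,a)\in\mathbb R^d$ and unknown vectors $\psi(s')\in\mathbb R^d$ with $P(s'\mid s,a)=\langle\phi(s,a),\psi(s')\rangle$ between consecutive layers. They satisfy $\|\phi(s,a)\|_2\le1$ and $\|\sum_{s'\in\mathcal S_h}|\psi(s')|\|_2\le\sqrt d$, with the absolute value taken entrywise.

We write $\phi(x,a)=\phi(s_h,a)$. Given an episode budget $K\ge2$ and $\delta\le1/2$, set
$$L=H\log A+\log|\mathcal F|,\quad \iota=\log\frac{dHK}{\delta},\quad p=L+4\iota,\quad \lambda=\frac1{dH},\quad \alpha=\frac1{C_0d\iota}.$$
The symbols $C_0,C_1,C_2,C_3$ denote large absolute constants, chosen in this order. The notation $\widetilde O$ hides polylogarithmic factors in $d,H,K,L,1/\varepsilon,1/\delta$. It never hides a factor $\log A$ or $\log|\mathcal F|$. Our proofs give failure probability $O(\delta)$, and the theorems follow by rescaling $\delta$.

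A dataset $\{(\phi_i,s_i')\}_i$ of layer-$h$ transitions defines a regression operator
$$\widehat Pg(x,a)=\sum_i\phi(x,a)^\top\Lambda^{-1}\phi_i\;g(x,a,s_i'),\qquad \Lambda=\lambda I+\sum_i\phi_i\phi_i^\top.\tag{1}$$
Each observed next state is attached to the *queried* history. The history that produced it is discarded.

## 3 Rate-Optimal Regret Algorithm

This section shows that $\sqrt K$ regret is possible for every bounded objective, with no dependence on the number of states.

### 3.1 Solution Ideas

With additive linear rewards, each action-value function is described by one vector per layer. A covering argument then controls the regression for all value functions that the algorithm may produce. For a general objective we only have
$$PV^\star(x,a)=\langle\phi(x,a),w(x,a)\rangle,\qquad w(x,a)=\sum_{s'}\psi(s')V^\star(x,a,s').$$
Every history has its own vector, so that covering argument is unavailable.

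Suppose that the layers have independent datasets. The targets at layer $h$ are then independent of the layer-$h$ noise, and (1) is accurate at any *fixed* history. Some histories will still have large errors, and a greedy policy is drawn toward them. However, a policy chooses only the actions. The states are drawn by the environment, which does not see the data. We can therefore average over states and take a union bound only over actions.

An online learner does not have independent datasets, because noise in one layer affects which data it later collects in the others. We restore independence by rerunning the list of past policies. This is needed only $\widetilde O(dH)$ times.

### 3.2 Planning over Histories

Let $\operatorname{clip}$ denote projection onto $[0,1]$.

> **Algorithm 1: Plan$(f,\eta,(\mathcal D_h)_{h=1}^H)$**
>
> 1. Set $\widehat V(\tau)=f(\tau)$ on trajectories.
> 2. For $h=H,\dots,1$, with $\widehat P$ and $\Lambda_h$ built from $\mathcal D_h$, define on layer $h$
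> $$\widehat Q(x,a)=\operatorname{clip}\Big[\widehat P\widehat V(x,a)+\eta\|\phi(x,a)\|^2_{\Lambda_h^{-1}}\Big],\qquad \widehat V(x)=\max_a\widehat Q(x,a).$$
> 3. Return $\widehat V(s_1)$ and the greedy policy $\hat\pi$, with ties broken in a fixed order.

These functions can be evaluated on demand in $(AK)^{O(H)}\operatorname{poly}(d)$ time, regardless of the number of states. With black-box access to $f$, exponential time is unavoidable: even a chain with one state per layer requires a search over $A^H$ action sequences.

**Lemma 4.** Suppose that, given all features in the datasets, the next states are independent with laws $\langle\phi_i,\psi(\cdot)\rangle$. Fix $f$, $\eta>0$ and $\delta'\in(0,1)$, and let $\ell=\log(8A^H/\delta')$. With probability at least $1-\delta'$,
$$V^\star(f)-\frac\ell\eta\;\le\;\widehat V(s_1)\;\le\; V^{\hat\pi}(f)+\mathbb E_{\hat\pi}\sum_{h=1}^H\min\Big\{1,\,2\eta\|\phi(s_h,a_h)\|^2_{\Lambda_h^{-1}}\Big\}+\frac\ell\eta .$$

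The proof is in Appendix A.1.

### 3.3 Regenerating the Data

A *pass* over a list of policies executes each of them once, in order, in fresh episodes. A pass may miss a direction that the original run saw only by luck. The next lemma shows that it covers the original data once influential samples are down-weighted. It is proved in Appendix A.2.

**Lemma 5.** Let $\pi_1,\dots,\pi_n$ be chosen adaptively and executed, where $n\le K$ is a stopping time. Fix a layer, and let $\phi_t$ be the feature that $\pi_t$ produced there. Let $\Lambda$ be the matrix in (1) for that layer of a subsequent pass. With probability at least $1-\delta/(HK)$, the following holds for all weights $\omega\in[0,1]^n$. If
$$M=\lambda I+\sum_t\omega_t\phi_t\phi_t^\top\quad\text{satisfies}\quad\omega_t\|\phi_t\|^2_{M^{-1}}\le\alpha\ \text{ for all }t,$$
then $M\preceq6\Lambda$.

### 3.4 Algorithm: Optimism with Replay

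Algorithm 2 proceeds in *rounds*, each of which adds one policy to the list. Episodes spent on passes also count toward $K$ and toward the regret.

To handle an unknown objective, let $\hat f_t\in\mathcal F$ be the least-squares fit to the trajectories $\tau_i$ and scores of rounds $i<t$. Define
$$\mathcal F_t=\Big\{f\in\mathcal F:\ \sum_{i<t}\big(f(\tau_i)-\hat f_t(\tau_i)\big)^2\le\beta\Big\},\qquad\beta=8\log(|\mathcal F|/\delta).\tag{2}$$

> **Algorithm 2: Optimism with Replay**
>
> Set $M_h=\widetilde M_h=\lambda I$ and $\mathcal D_h=\emptyset$ for all $h$. For $t=1,2,\dots$, until $K$ episodes have been used:
>
> 1. If $\prod_h\det M_h>2\prod_h\det\widetilde M_h$, refresh the data. That is, set $\widetilde M_h=M_h$ for all $h$, run $H$ passes over $\pi_1,\dots,\pi_{t-1}$, and replace $\mathcal D_h$ by the layer-$h$ transitions of pass $h$.
> 2. Let $\eta_t=1/\alpha+\sqrt{tp/(dH)}$. Call Plan$(f,\eta_t,(\mathcal D_h)_h)$ for every $f\in\mathcal F_t$. Let $f_t$ have the largest returned value, and let $\pi_t$ be its policy.
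> 3. Execute $\pi_t$. Observe the trajectory $\tau_t$, its features $\phi_{t,h}$ and its score.
> 4. For each $h$, let $z_{t,h}=\|\phi_{t,h}\|^2_{M_h^{-1}}$ and add $\min\{1,\alpha/z_{t,h}\}\,\phi_{t,h}\phi_{t,h}^\top$ to $M_h$.

Let $d_E$ be the eluder dimension of $\mathcal F$ at scale $1/K$ (Russo and Van Roy, 2014). The analysis is in Appendix A.3.

**Theorem 6.** With probability at least $1-\delta$, Algorithm 2 satisfies, for all $k\le K$,
$$\mathcal R_k\le\widetilde O\Big(d\sqrt{H^3Lk}+H\sqrt{d\,d_E\,k\log|\mathcal F|}+d^3H^3\Big).$$
For a known objective, the bound is $\widetilde O(dH^2\sqrt{k\log A}+d^3H^3)$.

## 4 Minimax-Optimal Reward-Free Algorithm

Algorithm 2 loses sample efficiency in two ways. It regenerates its data $\widetilde O(dH)$ times, and it keeps only one transition from each replayed episode. Algorithm 3 avoids the first loss by fixing its list of policies before it collects any data for planning. It avoids the second with a reference function.

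Let $\varepsilon\le1/2$. We take $K=\lceil(dHL/(\varepsilon\delta))^{C_3}\rceil$, which serves only as an a priori bound on the number of episodes.

> **Algorithm 3: Reward-Free Exploration with a Reference Function**
>
> **Parameters:** $r=1/(C_1d^3H^4p\iota^3)$ and $m=\lceil C_2dp\iota/\varepsilon^2\rceil$.
>
> 1. **Initial exploration.** Run the procedure of Lemma 12 with $\rho^2=\alpha\lambda r$ and $\varepsilon_{\rm cov}=\varepsilon/(4H)$. Let $G_h$ be the Gram matrix of its layer-$h$ features, and set $M_h=\lambda I+\alpha\lambda G_h$. Call a layer-$h$ pair *known* if $\|\phi(s,a)\|^2_{M_h^{-1}}\le r$ at this moment. Define
> $$\bar\phi(s,a)=\phi(s,a)\mathbb 1\{(s,a)\text{ known}\},\qquad b_M(\tau)=\Big(\sum_h\|\bar\phi(s_h,a_h)\|^2_{M_h^{-1}}\Big)^{1/2}.$$
> 2. **Design.** Run $m$ episodes in stages. Each stage starts a fresh copy of Algorithm 2 with confidence parameter $\delta/K$. Its known objective is $b_M/\sqrt{Hr}$, frozen at the start of the stage. After every episode, add $\bar\phi(s_h,a_h)\bar\phi(s_h,a_h)^\top$ to each $M_h$. End the stage once $\prod_h\det M_h$ has more than doubled.
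> 3. **Replay.** Run $3H$ passes over the policies of all episodes in Steps 1 and 2. Let $\widehat P^j$ be the operator (1) built from the relevant layer of pass $j$, with query feature $\bar\phi(x,a)$.
> 4. **Planning.** Given $f$, set $V^{\rm ref}=\widehat V=f$ on trajectories. For $h=H,\dots,1$, define on layer $h$
> $$V^{\rm ref}(x)=\operatorname{clip}\Big[\max_a\widehat P^hV^{\rm ref}(x,a)\Big],$$
> $$\widehat Q(x,a)=\frac1H\sum_{j=H+1}^{2H}\widehat P^jV^{\rm ref}(x,a)+\widehat P^{2H+h}(\widehat V-V^{\rm ref})(x,a),\tag{3}$$
> and $\widehat V(x)=\max_a\widehat Q(x,a)$. Return $\hat v_f=\widehat V(s_1)$ and the greedy policy $\hat\pi_f$.

Step 1 makes unknown pairs rare under every policy. It also ensures $b_M\le\sqrt{Hr}$. Because this range is small, the inefficiency of Algorithm 2 does not affect the leading term in Step 2.

From now on, $M_h$ denotes the matrix at the end of Step 2, and $b=b_M$.

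**Lemma 7.** With probability $1-O(\delta)$, $\ \sup_\pi\mathbb E_\pi b(\tau)=O(\sqrt{dH\iota/m})$.

### 4.1 The Reference Function

Let $\bar P(s'\mid s,a)=\langle\bar\phi(s,a),\psi(s')\rangle$. This kernel ends the episode with value zero at an unknown pair. Let $I_h$ indicate that all pairs before layer $h$ are known. The quality of planning is governed by the total error along a trajectory,
$$\operatorname{Err}_f(\tau)=\sum_{h=1}^HI_h\,(\widehat Q-\bar P\widehat V)(x_h,a_h).$$

In the first term of (3), the targets are independent of the passes used for regression. All layers can therefore share those $H$ passes. In the second term, each layer needs its own pass, but the targets have size only $1/H$. As a result, $\operatorname{Err}_f(\tau)$ has $L^p$ norm $O(\sqrt{p/H}\,b(\tau))$ for each fixed $\tau$.

The trajectory law of any policy has density at most $A^H$ with respect to that of the uniform policy. Since $A^{H/p}\le e$, the bound transfers to all policies at once, including those that depend on the data.

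**Lemma 8.** With probability $1-O(\delta)$, $\ \mathbb E_\pi|\operatorname{Err}_f(\tau)|=O(\sqrt{dp\iota/m})$ for all $f\in\mathcal F$ and all policies $\pi$.

### 4.2 Sample Complexity Guarantee

The proofs for this section are in Appendix C.

**Theorem 9.** Algorithm 3 is $(\varepsilon,\delta)$-correct. On the same event, $|\hat v_f-V^\star(f)|\le\varepsilon$ for all $f\in\mathcal F$. Its number of episodes is
$$\widetilde O\left(\frac{dH\,(H\log A+\log|\mathcal F|)}{\varepsilon^2}+\frac{d^6H^8L}{\varepsilon}\right).$$

The leading term is optimal.

**Theorem 10.** Let $A\ge2$, $H\ge3$, $3\le d\le A^{\lfloor H/3\rfloor}$ and $\varepsilon\le1/10$. For every prescribed size $|\mathcal F|\ge1$, there are features and a class $\mathcal F$ for which every $(\varepsilon,1/4)$-correct learner needs
$$\Omega\big(dH(H\log A+\log|\mathcal F|)/\varepsilon^2\big)$$
episodes. Moreover, for $K\ge dH^2\log A$, the minimax expected regret for a known objective is $\Omega(H\sqrt{dK\log A})$.

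Theorem 9 also applies to learning from preferences. Suppose that a rater prefers $\tau$ to $\tau'$ with probability $\sigma(f^\star(\tau)-f^\star(\tau'))$. Here $f^\star\in\mathcal F$ is unknown, and the known link $\sigma$ has derivative at least $1/\kappa$ on $[-1,1]$. As in Wang et al. (2023), we compare against one fixed trajectory $\tau_0$.

**Corollary 11.** Let $d_E'$ be the eluder dimension of $\{\sigma(f(\cdot)-f(\tau_0)):f\in\mathcal F\}$ at scale $1/n$. After Algorithm 3, $n$ further episodes with one comparison each give, with probability $1-O(\delta)$, a policy whose suboptimality for $f^\star$ is at most
$$3\varepsilon+O\Big(\kappa\sqrt{(1+d_E')\log(|\mathcal F|/\delta)/n}\Big).$$

## 5 Conclusion

Linear transitions suffice for learning any bounded trajectory-level objective. For one known objective, small $\varepsilon$ and $H\gtrsim\log_Ad$, the minimax sample complexity is $\widetilde\Theta(dH^2\log A/\varepsilon^2)$. Our regret bound has the optimal dependence on $K$ and $\log A$, but its leading term exceeds the lower bound by a factor $H\sqrt d$. Closing this gap and reducing the $1/\varepsilon$ term of Theorem 9 remain open.

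# Appendices

## A Omitted Details in Section 3

### A.1 Planning

*Proof of Lemma 4.* Condition on all features in the datasets. Fix $(x,a)$ in layer $h$, and write
$$u=\|\phi(x,a)\|^2_{\Lambda_h^{-1}},\qquad \zeta=(\widehat P-P)\widehat V(x,a).$$
On layer $h+1$, the function $\widehat V$ takes values in $[0,1]$ and depends only on $\mathcal D_{>h}=(\mathcal D_{h+1},\dots,\mathcal D_H)$. Lemma 15 and Hoeffding's lemma give
$$\mathbb E\big[e^{\pm\eta\zeta}\mid\mathcal D_{>h}\big]\le\exp\big(\eta^2u/8+\eta\sqrt{u/H}\big).$$
Since $\eta\sqrt{u/H}\le\eta^2u/2+1/(2H)$,
$$\mathbb E\big[e^{\pm\eta\zeta-\eta^2u}\mid\mathcal D_{>h}\big]\le e^{1/(2H)}.\tag{4}$$

**Underestimation.** Let $U_h=\sup_x\mathbb E\,e^{\eta(V^\star-\widehat V)(x)}$, where $x$ ranges over layer $h$. Then $U_{H+1}=1$.

Let $a$ be an optimal action at $x$. For $q\le1$ we have $q-\operatorname{clip}[y]\le\max\{0,q-y\}$. Hence
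$$(V^\star-\widehat V)(x)\le\max\big\{0,\ P(V^\star-\widehat V)(x,a)-\zeta-\eta u\big\}.$$
Exponentiate, condition on $\mathcal D_{>h}$ and apply (4). Jensen's inequality for the average $P$ then gives $U_h\le1+e^{1/(2H)}U_{h+1}$. Thus $U_1\le\sqrt e\,(H+1)\le4A^H$.

**Overestimation.** For $x$ in layer $h$, let $W(x)$ be the expectation of
$$f(\tau)+\sum_{t\ge h}\min\big\{1,2\eta\|\phi(s_t,a_t)\|^2_{\Lambda_t^{-1}}\big\}$$
when $\hat\pi$ is run from $x$ in the true MDP. On layer $h+1$, $W$ is nonnegative and depends only on $\mathcal D_{>h}$. At $a=\hat\pi(x)$,
$$(\widehat V-W)(x)=\widehat Q(x,a)-\min\{1,2\eta u\}-PW(x,a).$$
This is nonpositive if $2\eta u\ge1$ or if the argument of the clip is negative. Otherwise it is at most $P(\widehat V-W)(x,a)+\zeta-\eta u$.

The greedy action depends on $\mathcal D_h$, so we sum over all actions:
$$e^{\eta(\widehat V-W)(x)}\le1+\sum_a\exp\Big(\eta P(\widehat V-W)(x,a)+\eta\zeta(x,a)-\eta^2u(x,a)\Big).$$
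Let $U_h'=\sup_x\mathbb E\,e^{\eta(\widehat V-W)(x)}$. By (4) and Jensen's inequality, $U_h'\le1+Ae^{1/(2H)}U'_{h+1}$. Since $U'_{H+1}=1$, we get $U_1'\le\sqrt e\sum_{j=0}^HA^j\le4A^H$.

By Markov's inequality, each of $(V^\star-\widehat V)(s_1)$ and $(\widehat V-W)(s_1)$ exceeds $\ell/\eta$ with probability at most $\delta'/2$. ∎

### A.2 Replay

*Proof of Lemma 5.* Let $\phi_t'$ be the features of the pass, and let $g_v(\phi)=\min\{1,(v^\top\phi)^2\}$. Take a $1/K$-net $\mathcal N$ of the ball of radius $(\alpha\lambda)^{-1/2}$, with $|\mathcal N|\le(1+2K/\sqrt{\alpha\lambda})^d$. Put $\ell=\log(2|\mathcal N|HK/\delta)$.

Fix $v\in\mathcal N$. Given their respective pasts, $g_v(\phi_t)$ and $g_v(\phi'_t)$ have the same mean, which is determined by $\pi_t$. Apply the first bound of Lemma 16 to the original run and the second to the pass. With the stated probability, all $v\in\mathcal N$ satisfy
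$$\sum_tg_v(\phi_t)\le e\sum_tg_v(\phi_t')+(e+1)\ell.$$
The map $v\mapsto g_v(\phi)$ is $2$-Lipschitz. Therefore every $v$ in the ball satisfies
$$\sum_tg_v(\phi_t)\le3\sum_t(v^\top\phi_t')^2+4\ell+8.$$
We have $\ell=O(d\iota+d\log C_0)$, so $4\ell+8\le1/(2\alpha)$ when $C_0$ is large.

Now take any $v$ with $\|v\|_M^2=1/\alpha$. It lies in the ball because $M\succeq\lambda I$. Cauchy–Schwarz and the condition on the weights give $\omega_t(v^\top\phi_t)^2\le1$. Since also $\omega_t\le1$, we have $\omega_t(v^\top\phi_t)^2\le g_v(\phi_t)$. Hence
$$\|v\|_M^2\le\lambda\|v\|_2^2+3\sum_t(v^\top\phi'_t)^2+\frac1{2\alpha}\le3\|v\|_\Lambda^2+\frac12\|v\|_M^2.$$
Rearranging and rescaling $v$ proves the lemma. ∎

### A.3 Regret Analysis

*Proof of Theorem 6.* At a refresh, the $H$ passes are independent given the past, and each supplies only one layer. The hypothesis of Lemma 4 therefore holds. Apply that lemma with $\delta'=\delta/(K^2|\mathcal F|)$ to every collection of datasets used, every $t\le K$ and every $f\in\mathcal F$. For this choice, $\ell\le p$.

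The weights in Step 4 meet the condition of Lemma 5, because $M_h$ only increases. Thus $\widetilde M_h\preceq6\Lambda_h$ at all refreshes, with probability at least $1-\delta$. This also holds before the first refresh. By Lemma 17, $M_h\preceq2\widetilde M_h\preceq12\Lambda_h$ whenever Step 2 is reached.

We work on these events and on the event of Lemma 18.

**Regret of the rounds.** Let $w_t(\tau)=\max_{f,f'\in\mathcal F_t}|f(\tau)-f'(\tau)|$, and define
$$X_t(\tau)=w_t(\tau)+\sum_h\min\big\{1,2\eta_t\|\phi(s_h,a_h)\|^2_{\Lambda_h^{-1}}\big\}\in[0,H+1].$$
Use the lower bound of Lemma 4 for $f^\star$, the choice of $f_t$, and the upper bound of Lemma 4 for $f_t$. This gives
$$V^\star(f^\star)-V^{\pi_t}(f^\star)\le\mathbb E_{\pi_t}X_t+2p/\eta_t.$$
By Lemma 16, with probability at least $1-\delta$ and for all $n$,
$$\sum_{t\le n}\mathbb E_{\pi_t}X_t\le2\sum_{t\le n}X_t(\tau_t)+O(H\iota).$$
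Since $\eta_t\alpha\ge1$, the layer-$h$ term of $X_t(\tau_t)$ is at most $24\eta_t\min\{\alpha,z_{t,h}\}$. Lemma 17 gives $\sum_{t,h}\min\{\alpha,z_{t,h}\}\le2dH\iota$. Also $\sum_{t\le n}p/\eta_t\le2\sqrt{dHpn}$. Together with Lemma 18, these bounds give, for every $n$,
$$\sum_{t\le n}\big(V^\star(f^\star)-V^{\pi_t}(f^\star)\big)=O\Big(\big(\iota\sqrt{dHp}+\sqrt{d_E\beta}\big)\sqrt n+d^2H\iota^2\Big).\tag{5}$$

**Accounting for the passes.** By Lemma 17 there are $O(dH\iota)$ refreshes, and so $O(dH^2\iota)$ passes. After $k$ episodes, the rounds have executed a prefix of the list. So has each pass, including an unfinished one. The lengths of these prefixes sum to $k$. Summing (5) over them and using Cauchy–Schwarz,
$$\mathcal R_k=O\Big(d\sqrt{H^3p\iota^3k}+H\sqrt{d\,d_E\beta\iota k}+d^3H^3\iota^3\Big).\tag{6}$$
When $|\mathcal F|=1$, the widths vanish and the middle term is absent. ∎

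## B Initial Exploration

We use the CoverTraj procedure of Wagenmaker et al. (2022). The form below is given by Liu et al. (2024, Appendix B), following Sherman et al. (2024).

**Lemma 12.** Given $\rho,\varepsilon_{\rm cov},\delta\in(0,1)$, there is a procedure for linear MDPs that runs for
$$K_0=O\Big(\frac{dH/\rho^2+d^4H^4}{\varepsilon_{\rm cov}}\operatorname{polylog}\big(d,H,\tfrac1\rho,\tfrac1{\varepsilon_{\rm cov}},\tfrac1\delta\big)\Big)$$
episodes and has the following property. Let $G_h$ be the Gram matrix of the observed layer-$h$ features. With probability at least $1-\delta$, for all $h$ and $\pi$,
$$\Pr\nolimits_\pi\big[\exists a:\ \|\phi(s_h,a)\|_{(I+G_h)^{-1}}>\rho\big]\le\varepsilon_{\rm cov}.$$

The cited statement forms $G_h$ from a subset of the episodes, and using all of them only reduces the norms. It extends from Markov to history-dependent policies because both produce the same set of state-action marginals.

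In Step 1 of Algorithm 3 we have $M_h\succeq\alpha\lambda(I+G_h)$ and $\rho^2=\alpha\lambda r$. On the event of Lemma 12, therefore,
$$\Pr\nolimits_\pi[I_{H+1}=0]\le\varepsilon/4\quad\text{for every }\pi.\tag{7}$$
Since $1/\rho^2=\widetilde O(d^5H^5L)$, we have $K_0=\widetilde O(d^6H^7L/\varepsilon)$.

## C Omitted Details in Section 4

### C.1 The Design

*Proof of Lemma 7.* By Lemma 17, there are $N=O(dH\iota)$ stages. Combine (6) for a known objective with the trivial bound $\mathcal R_k\le k$. With probability $1-O(\delta)$, every copy of Algorithm 2 has regret at most $\Gamma\sqrt k$ at all times $k$, where $\Gamma^2=O(d^3H^3p\iota^3)$. For large $C_1$ we have $Hr\Gamma^2\le1$.

Let $b_k$ be the frozen function in use during episode $k$ of Step 2. Let $\pi_k$ and $\tau_k$ be that episode's policy and trajectory. Since $b\le b_k$, summing the regret over stages gives
$$m\sup_\pi\mathbb E_\pi b\le\sum_{k=1}^m\mathbb E_{\pi_k}b_k+\sqrt{Hr}\,\Gamma\sqrt{Nm}.$$
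The last term is $O(\sqrt{dH\iota m})$. Since $b_k\le\sqrt{Hr}\le1/\iota$, Lemma 16 bounds the sum by $2\sum_kb_k(\tau_k)+O(1)$ with probability at least $1-\delta$.

At the start of an episode, each current matrix is at most twice its frozen version. Lemma 17 then gives $\sum_kb_k(\tau_k)^2\le4dH\iota$. Cauchy–Schwarz completes the proof. ∎

### C.2 The Error along a Trajectory

Each final matrix $M_h$ has the form required by Lemma 5. Samples from Step 1 have weight $\alpha\lambda$, and $M_h\succeq\lambda I$. Samples from Step 2 have weight $1$ if known and $0$ otherwise, and $r\le\alpha$. Hence, with probability at least $1-\delta$,
$$M_h\preceq6\Lambda_h^j\quad\text{for every layer }h\text{ and pass }j.\tag{8}$$

For the analysis, replace $\widehat P^j$ by $\bar P$ on each layer where pass $j$ violates (8). The modified recursion agrees with the algorithm when (8) holds. Whether a replacement occurs depends only on the features of that layer and pass.

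For the rest of this subsection, we condition on Steps 1 and 2, fix $f$, and study the modified recursion. The norm $\|\cdot\|_p$ is taken over the randomness of the passes. We write $z(x,a)=\|\bar\phi(x,a)\|^2_{M_h^{-1}}$, so that $z\le r$.

**Lemma 13.** Let $g$ be a random function that is independent of pass $j$ and satisfies $\|g(x')\|_p\le B$ for all histories $x'$ of layer $h+1$. Then, for every $(x,a)$ in layer $h$,
$$\big\|(\widehat P^j-\bar P)g(x,a)\big\|_p\le8B\sqrt{p\,z(x,a)}.$$

*Proof.* Condition on the layer-$h$ state-action pairs of pass $j$. The error is zero if the operator was replaced or the queried pair is unknown. Otherwise apply Lemma 15, with $u\le6z$.

The terms $c_i\xi_i$ are martingale differences for the filtration that reveals $g$ and then the next states one by one. Since $s_i'$ is independent of $g$, we have $\|\xi_i\|_p\le2B$. Lemma 19 bounds the norm of their sum by $2B\sqrt{6pz}$. Minkowski's inequality bounds the norm of the bias term by $B\sqrt{6z/H}$. The total is at most $3\sqrt6\,B\sqrt{pz}$. ∎

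**Lemma 14.** For every history $x$, $\ \|\widehat V(x)-V^{\rm ref}(x)\|_p\le1/H$.

*Proof.* Let $\bar V$ be the optimal value function under $\bar P$. It takes values in $[0,1]$. With suprema over layer $h$, define
$$D_h=\sup_x\|V^{\rm ref}(x)-\bar V(x)\|_p,\qquad D_h'=\sup_x\|\widehat V(x)-\bar V(x)\|_p.$$
Both vanish at $h=H+1$, and $D_h\le1$. Put $\gamma=8\sqrt{pr}$. For large $C_1$ we have $\gamma\le1/(18H^2)$.

We use the bounds $\|\max_a|Y_a|\|_p\le A^{1/p}\max_a\|Y_a\|_p$ and $A^{H/p}\le e$. On layer $h+1$, $V^{\rm ref}$ is independent of pass $h$. Lemma 13 gives $D_h\le A^{1/p}(\gamma+D_{h+1})$, so $D_h\le eH\gamma$.

Next, by (3),
$$\widehat Q-\bar P\widehat V=\frac1H\sum_{j=H+1}^{2H}(\widehat P^j-\bar P)V^{\rm ref}+(\widehat P^{2H+h}-\bar P)(\widehat V-V^{\rm ref}).\tag{9}$$
The function $V^{\rm ref}$ is independent of all passes $j>H$. On layer $h+1$, the function $\widehat V-V^{\rm ref}$ is independent of pass $2H+h$. Lemma 13 therefore gives
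$$D'_h\le A^{1/p}\big(\gamma+\gamma(D_{h+1}+D'_{h+1})+D'_{h+1}\big)\le A^{1/p}\big(2\gamma+(1+\gamma)D'_{h+1}\big).$$
Since $(1+\gamma)^H\le e$, we get $D_h'\le2e^2H\gamma$. Thus $D_h+D'_h\le18H\gamma\le1/H$. ∎

*Proof of Lemma 8.* Fix a trajectory $\tau$ and put $z_h=z(x_h,a_h)$. Then $\sum_hz_h=b(\tau)^2$ and $\sum_h\sqrt{z_h}\le\sqrt H\,b(\tau)$. Using (9) and Lemma 15, we split $\operatorname{Err}_f(\tau)$ into three parts.

**The correction.** By Lemmas 13 and 14, the last term of (9) contributes $L^p$ norm at most
$$\frac8H\sum_h\sqrt{pz_h}\le8\sqrt{p/H}\;b(\tau).$$

**The bias of the shared passes.** Since $V^{\rm ref}\in[0,1]$, this part has absolute value at most $\sum_h\sqrt{6z_h/H}\le\sqrt6\,b(\tau)$. As $p\ge H\log2$, this is $O(\sqrt{p/H}\,b(\tau))$.

**The noise of the shared passes.** This part equals
$$Y=\frac1H\sum_{j=H+1}^{2H}\sum_hI_h\sum_ic_{j,h,i}\,\xi_{j,h,i},$$
where the coefficients of a replaced operator are zero. Condition on $V^{\rm ref}$ and reveal the shared passes one at a time. Within a pass, proceed layer by layer. At layer $h$, first reveal the actions of all episodes, and then reveal their next states one by one.

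The policy list is fixed, so the episodes are independent. Each next state therefore has its true transition law given everything revealed earlier. The coefficients $c_{j,h,i}$ are determined before any of these next states is revealed. Hence $Y$ is a sum of martingale differences. Each $\xi_{j,h,i}$ lies in a predictable interval of length one, and with probability one
$$\frac1{H^2}\sum_{j,h,i}c_{j,h,i}^2\le\frac{6\,b(\tau)^2}H.$$
Hoeffding's lemma gives $\mathbb Ee^{\theta Y}\le\exp\big(3\theta^2b(\tau)^2/(4H)\big)$ for all real $\theta$. Thus $\|Y\|_p=O(\sqrt{p/H}\,b(\tau))$.

**From one trajectory to all policies.** Let $Z(\tau)=|\operatorname{Err}_f(\tau)|/b(\tau)$. If $b(\tau)=0$, the error is zero and we set $Z(\tau)=0$. We have shown that $\|Z(\tau)\|_p\le C\sqrt{p/H}$ for every $\tau$, with $C$ an absolute constant.

Let $\mathbb E_{\rm unif}$ denote expectation over a trajectory of the uniformly random policy. Apply Fubini's theorem, Markov's inequality and a union bound. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
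$$\mathbb E_{\rm unif}Z^p\le\big(C\sqrt{p/H}\big)^p\,|\mathcal F|/\delta.$$
Every policy satisfies $\mathbb E_\pi Z^p\le A^H\mathbb E_{\rm unif}Z^p$, and $A^H|\mathcal F|/\delta\le e^p$. By Hölder's inequality and $b\le1$,
$$\mathbb E_\pi|\operatorname{Err}_f|\le(\mathbb E_\pi Z^p)^{1/p}\big(\mathbb E_\pi b^{p/(p-1)}\big)^{1-1/p}\le eC\sqrt{p/H}\,(\mathbb E_\pi b)^{1-1/p}.$$
Since $m\le K\le e^p$, Lemma 7 bounds the last factor by $O(\sqrt{dH\iota/m})$. On the event (8), the same bound holds for the unmodified algorithm. ∎

### C.3 Final Steps

*Proof of Theorem 9.* Fix the data and $f$, and let $\bar V^\pi=\mathbb E_\pi[I_{H+1}f(\tau)]$. By (7),
$$0\le V^\pi(f)-\bar V^\pi\le\varepsilon/4.$$
For each $h$ we have $\mathbb E_\pi[I_{h+1}\widehat V(x_{h+1})]=\mathbb E_\pi[I_h\bar P\widehat V(x_h,a_h)]$. Telescoping gives
$$\hat v_f-\bar V^\pi=\mathbb E_\pi\sum_hI_h\big(\widehat V(x_h)-\widehat Q(x_h,a_h)\big)+\mathbb E_\pi\operatorname{Err}_f(\tau).$$
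The first term on the right is nonnegative, and it is zero for $\hat\pi_f$. For large $C_2$, Lemma 8 bounds the second by $\varepsilon/4$ in absolute value. Therefore
$$V^\star(f)-\varepsilon/2\le\hat v_f\le V^{\hat\pi_f}(f)+\varepsilon/4,$$
which proves both accuracy claims.

The number of episodes is $(3H+1)(K_0+m)$, which has the stated order. It is at most $K$ when $C_3$ is large. ∎

*Proof of Corollary 11.* A comparison of $\tau$ with $\tau_0$ is a score with mean $g_{f^\star}(\tau)$, where $g_f=\sigma(f(\cdot)-f(\tau_0))$. Maintain the sets (2) for the class $\{g_f\}$, and let $w_t$ be their width functions. In round $t$, choose $f_t$ to maximize $\hat v_f-f(\tau_0)$ among those $f$ whose $g_f$ is in the current set. Execute $\pi_t=\hat\pi_{f_t}$.

On the events of Theorem 9 and Lemma 18,
$$V^\star(f^\star)-f^\star(\tau_0)\le V^{\pi_t}(f_t)-f_t(\tau_0)+3\varepsilon\le V^{\pi_t}(f^\star)-f^\star(\tau_0)+\kappa\,\mathbb E_{\pi_t}w_t+3\varepsilon.$$
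Average over $t$ and apply Lemmas 16 and 18. The uniform mixture of $\pi_1,\dots,\pi_n$ satisfies the claim. ∎

### C.4 Lower Bound

The construction combines a tree and a waiting chain, as in Domingues et al. (2021). It embeds a bandit in which each pull reveals a whole group of rewards, a problem studied by Chen et al. (2024). We give a direct proof.

*Proof of Theorem 10.* Let $G=\lfloor H/3\rfloor$, $B=\lfloor(d-1)/2\rfloor$, $J=BG$ and $N=A^G|\mathcal F|$.

**The instances.** An episode has three parts of $G$ steps each. After them, all states lead to a sink.

1. There is one state per layer. The actions spell a word $w\in[A]^G$.
2. A deterministic tree with at most $B$ nodes per level leads to one of $B$ lanes. It exists because $B\le A^G$.
3. At each step in a lane, the first action *pulls* and all other actions wait in the lane. A pull leads to an outcome state $o\in\{0,1\}^N$, and then to the sink.

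The $J$ pairs of a lane and a pulling time are the *arms*. Each layer has at most $2B+1\le d$ kinds of transition: waiting in a lane, pulling in a lane, or entering the sink in the third part, and moving to a given node in the first two. Assign a standard basis vector to each kind. This gives a linear MDP satisfying Definition 3, with features that do not depend on the outcome distributions.

Index the coordinates of $o$ by pairs $(w,y)$, where $y\in\{1,\dots,|\mathcal F|\}$. Let $\Delta=5\varepsilon$. The objective $f_y$ equals $o_{w,y}$ if the trajectory spells $w$ and then pulls with outcome $o$. It equals $1/2+\Delta/2$ otherwise.

In the null instance $\mathbb P_0$, all coordinates of all arms are independent fair bits. In instance $\mathbb P_{j,c}$, coordinate $c$ of arm $j$ has mean $1/2+\Delta$ instead.

**Reduction to testing.** Let $\mathcal E$ be the event that every output policy avoids pulling with probability greater than $1/2$.

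Under $\mathbb P_0$, a policy that pulls with probability at least $1/2$ loses at least $\Delta/4>\varepsilon$. Under $\mathbb P_{j,(w,y)}$, a policy that avoids pulling with probability greater than $1/2$ loses more than $\Delta/4$ on $f_y$. A correct learner therefore satisfies
$$\mathbb P_0(\mathcal E)\ge3/4,\qquad \mathbb P_{j,c}(\mathcal E)\le1/4\quad\text{for all }j,c.$$

**Bounding the test.** Suppose that the learner uses at most $n$ episodes, and let $T_j$ count its pulls of arm $j$. An episode contains at most one pull, so some arm $j$ has $\mathbb E_0T_j\le n/J$. Define
$$\mathbb Q=\frac1N\sum_c\mathbb P_{j,c},\qquad t=\Big\lfloor\frac{\log(1+N/4)}{4\Delta^2}\Big\rfloor.$$

Draw the outcomes of every arm in advance. On the first $t$ outcomes of arm $j$, the likelihood ratio of $\mathbb Q$ to $\mathbb P_0$ is an average of $N$ variables. Under $\mathbb P_0$ they are independent, with mean $1$ and second moment $(1+4\Delta^2)^t$. The $\chi^2$ divergence is thus
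$$\frac{(1+4\Delta^2)^t-1}N\le\frac14,$$
and the total variation distance is at most $1/4$.

The event $\mathcal E\cap\{T_j\le t\}$ depends only on these $t$ outcomes, the other arms and the learner's randomness. Hence
$$\frac14\ge\mathbb Q(\mathcal E)\ge\mathbb P_0(\mathcal E,\,T_j\le t)-\frac14\ge\frac12-\frac n{J(t+1)}.$$
Using $(1+N/4)^2\ge N$, we conclude that
$$n\ge\frac{J(t+1)}4\ge\frac{J\log N}{800\,\varepsilon^2}.\tag{10}$$
Since $J\ge dH/20$ and $\log N\ge L/5$, the first claim follows.

**Regret.** Take $|\mathcal F|=1$ and $\varepsilon=\sqrt{J\log N/(1600K)}$, which is at most $1/10$. Suppose that an algorithm has expected regret at most $K\varepsilon/4$ on all the instances. By Markov's inequality, the policy of a uniformly chosen episode is $\varepsilon$-optimal with probability at least $3/4$. This contradicts (10) with $n=K$. Finally, $K\varepsilon/4=\Omega(H\sqrt{dK\log A})$. ∎

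## D Auxiliary Lemmas

**Lemma 15 (Regression error).** In (1), let $\phi=\phi(x,a)$, $u=\|\phi\|^2_{\Lambda^{-1}}$ and $c_i=\phi^\top\Lambda^{-1}\phi_i$. Define
$$\xi_i=g(x,a,s_i')-\sum_{s'}\langle\phi_i,\psi(s')\rangle g(x,a,s'),\qquad \nu(s')=-\lambda\langle\Lambda^{-1}\phi,\psi(s')\rangle.$$
Then
$$(\widehat P-P)g(x,a)=\sum_ic_i\xi_i+\sum_{s'}\nu(s')g(x,a,s'),$$
with $\sum_ic_i^2\le u$ and $\sum_{s'}|\nu(s')|\le\sqrt{u/H}$. We call the two sums the noise and the bias.

*Proof.* The identity follows from $\sum_ic_i\phi_i=\phi-\lambda\Lambda^{-1}\phi$. Next, $\sum_ic_i^2=\phi^\top\Lambda^{-1}(\Lambda-\lambda I)\Lambda^{-1}\phi\le u$. Finally, Definition 3 gives $\sum_{s'}|\nu(s')|\le\sqrt d\,\|\lambda\Lambda^{-1}\phi\|_2\le\sqrt{d\lambda u}$. ∎

**Lemma 16 (Multiplicative concentration).** Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of the following holds for all $n$ simultaneously, with probability at least $1-\delta'$:
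$$\sum_{t\le n}X_t\le(e-1)\sum_{t\le n}\mu_t+\log\frac1{\delta'},\qquad (1-e^{-1})\sum_{t\le n}\mu_t\le\sum_{t\le n}X_t+\log\frac1{\delta'}.$$

*Proof.* By convexity, the conditional mean of $e^{\theta X_t}$ is at most $\exp((e^\theta-1)\mu_t)$. Apply Ville's inequality to the resulting supermartingales for $\theta=\pm1$. ∎

**Lemma 17 (Determinants).** Suppose that $H$ matrices $M_h\succeq\lambda I$ receive updates $M_h\leftarrow M_h+vv^\top$ with $\|v\|^2_{M_h^{-1}}\le1$. Suppose also that their traces never exceed $d\lambda+K$. Then the sum of $\|v\|^2_{M_h^{-1}}$ over all updates is at most $2dH\iota$, and $\prod_h\det M_h$ doubles at most $2dH\iota$ times. Moreover, if $M\succeq\widetilde M\succ0$ and $\det M\le2\det\widetilde M$, then $M\preceq2\widetilde M$.

*Proof.* By the AM–GM inequality, each $\log\det M_h$ grows by at most $d\log(1+HK)\le d\iota$ in total. An update with $z=\|v\|^2_{M_h^{-1}}$ increases it by $\log(1+z)\ge z/2$. For the last claim, the eigenvalues of $\widetilde M^{-1/2}M\widetilde M^{-1/2}$ are at least $1$ and have product at most $2$. ∎

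**Lemma 18 (Russo and Van Roy, 2014).** Consider a finite class of $[0,1]$-valued functions, adaptively chosen inputs $\tau_t$, and scores in $[0,1]$ with conditional means $f^\star(\tau_t)$. With probability at least $1-2\delta$, all the sets (2) contain $f^\star$. Their widths $w_t(\tau)=\max_{f,f'\in\mathcal F_t}|f(\tau)-f'(\tau)|$ satisfy, for every $n\le K$,
$$\sum_{t\le n}w_t(\tau_t)\le1+d_E+4\sqrt{d_E\beta n},$$
where $d_E$ is the eluder dimension at scale $1/K$. Since $w_t\le1$, the sum is also at most $1+5\sqrt{d_E\beta n}$.

**Lemma 19 (Rio, 2009).** For $p\ge2$ and martingale differences $Y_i$ with finite $L^p$ norms,
$$\Big\|\sum_iY_i\Big\|_p^2\le(p-1)\sum_i\|Y_i\|_p^2.$$
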